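# Robust Hypothesis Testing with Moment Constraints at Every Sample Size: Least Favorable Pairs and Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Bayesian testing of a batch of observations is studied for uncertainty sets specified by moments. Such sets generally violate the joint stochastic boundedness condition on which the classical finite-sample theory rests. For given means and covariances in $\mathbb R^d$, a pair of distributions on at most $d+1$ points and a closed-form test are constructed. At every sample size and every prior, the worst-case error of the test is at most twice the Bayes error of the pair, and hence at most twice the minmax error. Under the squared, logarithmic and exponential losses, the pair is exactly least favorable. For arbitrary moment functions, a dichotomy is proved. Either pairs with these guarantees exist for all moment values, or there are moment values for which every pair misses the minmax error, at some prior, by a factor exponential in the sample size. The first alternative holds for a moment system and all its versions under biased sampling if and only if the moment cone is symmetric, that is, the cone of squares of a Euclidean Jordan algebra. Guarantees for more than two hypotheses are also given.

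## I. Introduction

A likelihood ratio test requires the distribution of the data under each hypothesis. When these distributions are only known to lie in uncertainty sets, the robust approach of Huber [1] seeks a test with the smallest worst-case error. The problem is completely solved when the sets satisfy the Joint Stochastic Boundedness (JSB) condition [1], [2]. One pair of distributions is then least favorable for every prior and every number of observations. Huber and Strassen [3] showed that 2-alternating capacities are the structure behind this condition.

Sets defined by moments are easy to construct from data, but apart from special cases such as $p$-point classes [4] they fall outside this theory. Magesh, Sun, Veeravalli and Zou [5] gave a counterexample to JSB and treated the single-observation problem by optimization over a grid. For a batch, they proposed adding log-likelihood ratios and noted that this need not be optimal.

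General methods for convex sets give optimal error exponents [6], [7], or an error of the order of the square root of the minmax error [8]. Recent work gives finite-sample bounds for composite hypotheses [9] and optimal exponential rates for mean estimation over moment classes [10]. Gül [11] showed that a pair can maximize all Chernoff affinities without being least favorable at finite sample sizes. To the best of our knowledge, no test was known to be within a universal constant of the minmax error at all sample sizes, even for a given mean and variance on the line.

More is known for one observation with two given moments. Minmax classifiers and predictors appear in [12], [13]. On the line, a two-point pair minimizes the relative entropy and a range of $\alpha$-divergences [14], [15]. In quantum information, Matsumoto [16] showed that simultaneous diagonalization of two matrices minimizes every operator convex divergence among their classical representations. Bach [17] used this to bound divergences from moments. The pair in Section III is this same construction, and the losses for which it is exact come from the Kubo–Ando theory of operator means [18].

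### A. Our Contributions

- For mean–covariance sets, we give an explicit test within a factor of two of the minmax error, for every dimension, sample size and prior, even with dependent observations. For a large class of losses, we solve the batch problem exactly (Theorem 1).
- For general moment functions, we show that least favorability at the level of exponents, if it holds for all moment values, already implies the factor of two at every sample size (Theorem 2).
- We classify the moment systems that have this property under every biased sampling scheme in their span. They are exactly those with a symmetric moment cone (Theorem 3). For these systems, Jordan algebras play the role that capacities play in [3].
- We extend the guarantee to $m$ hypotheses (Theorem 4).

## II. Problem Setup

Let $\mathcal X$ be a compact metric space. A *moment system* is a continuous map $\psi:\mathcal X\to\mathbb R^N$ whose values span $\mathbb R^N$ and satisfy $u(\psi(x))=1$ for some linear functional $u$. The usual example is $\psi=(1,\psi_1,\ldots,\psi_K)$. The *moment cone*
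$$C=\Big\{\int\psi\,d\mu:\ \mu\text{ a finite positive measure on }\mathcal X\Big\}$$
is closed, convex and pointed, with nonempty interior. We write $y\le z$ if $z-y\in C$. For $a\in C$ with $u(a)=1$, the uncertainty set is
$$\mathcal P(a)=\{P:\ E_P[\psi]=a\}.$$
These are the sets of [5] with radius zero. Positive radii are discussed in Remark 3.

Consider two sets $\mathcal P_0,\mathcal P_1$ and prior weights $\pi_0,\pi_1>0$, which need not sum to one. A test $\phi:\mathcal X^n\to[0,1]$ has error
$$P_E(\phi;\mathbf P_0,\mathbf P_1)=\pi_0E_{\mathbf P_0}[\phi]+\pi_1E_{\mathbf P_1}[1-\phi].$$
The minmax error for i.i.d. observations is
$$\gamma_n=\inf_\phi\ \sup_{P_0\in\mathcal P_0,\,P_1\in\mathcal P_1}P_E(\phi;P_0^n,P_1^n).$$
Call $\mathbf P_i$ *admissible* if the conditional law of each observation, given the earlier ones, lies in $\mathcal P_i$. Let $\bar\gamma_n$ be the minmax error over admissible laws. If $\beta_n(Q)$ denotes the Bayes error between $Q_0^n$ and $Q_1^n$, for a pair $Q\in\mathcal P_0\times\mathcal P_1$, then
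$$\beta_n(Q)\le\gamma_n\le\bar\gamma_n.\tag{1}$$

A general loss is described by its *Bayes risk function* $R:[0,\infty)^2\to[0,\infty)$, which is continuous, concave and positively homogeneous. A decision rule assigns to each sample a pair of costs $(f,g)$, incurred under the two hypotheses, such that $pf+qg\ge R(p,q)$ for all $p,q\ge0$. For finite measures with densities $p,q$ relative to a common measure, set
$$R[\mu,\nu]=\int R(p,q).$$
This functional is homogeneous, superadditive and weakly upper semicontinuous, by standard properties of $f$-divergences [19]. We use
$$B(p,q)=\min(p,q),\qquad J(p,q)=\frac{pq}{p+q},\qquad A_s(p,q)=p^{1-s}q^s\quad(0<s<1).$$
Here $B$ corresponds to the error probability, $J$ to the squared loss, and $A_s$ to the Chernoff affinity. As in the nearest neighbor bound [20], we have $J\le B\le2J$. Direct integration gives
$$A_s(p,q)=s(1-s)\int_0^\infty B(tp,q)\,t^{s-2}dt=\frac{\sin\pi s}{\pi}\int_0^\infty J(tp,q)\,t^{s-2}dt.\tag{2}$$

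We call a loss a *Loewner loss* if
$$R(p,q)=r_0p+r_1q+\int_0^\infty J(tp,q)\,\Lambda(dt)\tag{3}$$
for some $r_0,r_1\ge0$ and some positive measure $\Lambda$. By Loewner's theorem, this holds exactly when the nonnegative function $R(1,\cdot)$ is operator concave [21, Ch. V]. The class contains $J$, every $A_s$, and the exponential loss $2A_{1/2}$. It also contains the logarithmic loss, for which $R(p,q)=\int_0^1[J(tp,q)+J(p,tq)]\,dt/t$.

## III. Insights from the Mean–Covariance Case

In this section the sample space is $\mathbb R^d$. Let $\mathcal P_i$ consist of the distributions with mean $\theta_i$ and covariance at most $\Sigma_i\succ0$. With $\tilde x=(1,x)$, every $P\in\mathcal P_i$ satisfies
$$E_P[\tilde X\tilde X^T]\preceq M_i:=\begin{pmatrix}1&\theta_i^T\\ \theta_i&\Sigma_i+\theta_i\theta_i^T\end{pmatrix}.$$
Simultaneous diagonalization gives a basis $v_0,\ldots,v_d$ and numbers $\ell_j>0$ with
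$$M_0=\sum_jv_jv_j^T,\qquad M_1=\sum_j\ell_jv_jv_j^T.$$
Let $c_j$ be the first coordinate of $v_j$, and let $S=\{j:c_j\ne0\}$. For $j\in S$, write $v_j=c_j\tilde z_j$, $p_j=c_j^2$ and $q_j=\ell_jc_j^2$. Define
$$Q_0=\sum_{j\in S}p_j\delta_{z_j},\qquad Q_1=\sum_{j\in S}q_j\delta_{z_j}.\tag{4}$$
The omitted matrices $v_jv_j^T$ have zero first row, so $Q_i\in\mathcal P_i$. If no index is omitted, $Q_i$ has covariance exactly $\Sigma_i$.

Define affine functions $\xi_j$ by $\tilde x=\sum_j\xi_j(x)v_j$, and set $\lambda_j=c_j\xi_j$. Then $\sum_{j\in S}\lambda_j=1$. For $\omega\in S^n$, let $p_\omega=\prod_kp_{\omega_k}$, $q_\omega=\prod_kq_{\omega_k}$ and $\lambda_\omega(x^n)=\prod_k\lambda_{\omega_k}(x_k)$. The proposed statistic and test are
$$T=\sum_{\omega\in S^n}\frac{\pi_1q_\omega}{\pi_0p_\omega+\pi_1q_\omega}\,\lambda_\omega,\qquad \phi^*=\frac{T^2}{T^2+(1-T)^2}.\tag{5}$$
Thus $T$ extends the posterior probability under (4) from the support of the pair to the whole space, affinely in each observation.

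**Theorem 1.** *For every $d$, $n$ and $\pi$, the following hold.*

*(a) For all admissible $\mathbf P_0,\mathbf P_1$,*
$$P_E(\phi^*;\mathbf P_0,\mathbf P_1)\le2\beta_n(Q)\le2\gamma_n.$$

*(b) For every Loewner loss, the minmax risk equals $R[\pi_0Q_0^n,\pi_1Q_1^n]$, both over i.i.d. laws and over admissible laws. For the squared loss, $T$ is a minmax rule.*

*Proof.* Under $\mathcal P_0$ we have $E[\xi\xi^T]\preceq I$, and under $\mathcal P_1$ we have $E[\xi\xi^T]\preceq\operatorname{diag}(\ell_j)$. This is the case $n=1$ of the inequalities
$$E_{\mathbf P_0}\Big(\sum_\omega\alpha_\omega\lambda_\omega\Big)^2\le\sum_\omega p_\omega\alpha_\omega^2,\qquad E_{\mathbf P_1}\Big(\sum_\omega\alpha_\omega\lambda_\omega\Big)^2\le\sum_\omega q_\omega\alpha_\omega^2,\tag{6}$$
for real coefficients $\alpha_\omega$. For general $n$, condition on the first $n-1$ observations. The first expectation is then at most
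$$\sum_{j\in S}p_j\,E_{\mathbf P_0}\Big(\sum_{\omega'\in S^{n-1}}\alpha_{\omega'j}\lambda_{\omega'}\Big)^2,$$
and the second is treated in the same way. So (6) follows by induction.

Since $\sum_\omega\lambda_\omega=1$, we can apply (6) to $T$ and to $1-T$. This gives
$$\pi_0E_{\mathbf P_0}[T^2]+\pi_1E_{\mathbf P_1}[(1-T)^2]\le\sum_\omega J(\pi_0p_\omega,\pi_1q_\omega).\tag{7}$$
The denominator of $\phi^*$ is at least $1/2$. Hence $\phi^*\le2T^2$ and $1-\phi^*\le2(1-T)^2$. Part (a) follows from (7), the bound $J\le B$, and (1).

For (b), let $T_t$ be the statistic (5) for the weights $(t\pi_0,\pi_1)$, and set
$$f=r_0+\int tT_t^2\,\Lambda(dt),\qquad g=r_1+\int(1-T_t)^2\,\Lambda(dt).$$
For every real $\tau$ we have $tp\tau^2+q(1-\tau)^2\ge J(tp,q)$, so $(f,g)$ is a decision rule for $R$. By (7), its worst-case risk is at most $R[\pi_0Q_0^n,\pi_1Q_1^n]$. No rule has smaller risk against $(Q_0^n,Q_1^n)$. ∎

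**Remark 1.** The sum in (5) need not be enumerated. The Fourier transform of the hyperbolic secant gives $L/(1+L)=\frac12\int L^{1/2+iy}/\cosh(\pi y)\,dy$. Therefore
$$T(x^n)=\frac12\int_{\mathbb R}\Big(\frac{\pi_1}{\pi_0}\Big)^{1/2+iy}\prod_{k=1}^n\Big(\sum_{j\in S}\ell_j^{1/2+iy}\lambda_j(x_k)\Big)\frac{dy}{\cosh\pi y}.$$
The test requires one eigendecomposition and a one-dimensional integral.

**Remark 2.** The class of losses in (b) cannot be enlarged. Suppose (4) is least favorable for $R$ at $n=1$, for all dimensions, moments and weights. Take $\pi_0M_0=I$ and $\pi_1M_1=M$, and put $h=R(1,\cdot)$. The largest Bayes risk is then the corner entry $h(M)_{00}$. It is concave in $M$, because $R[\cdot,\cdot]$ is concave and the moment constraints are jointly convex in the measures and $M$. Conjugating by orthogonal matrices shows that $h$ is operator concave.

## IV. Robust Testing with General Moment Functions

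We return to an arbitrary moment system. We first show that there is nothing between the behavior in Theorem 1 and exponential failure. We then identify the cones responsible for that behavior.

### A. A Dichotomy

**Theorem 2.** *For every moment system, exactly one of the following holds.*

*(A) For all $a,b\in C$ with $u(a)=u(b)=1$, there is a pair $Q\in\mathcal P(a)\times\mathcal P(b)$ such that*
$$\bar\gamma_n\le2\beta_n(Q)\qquad\text{for all }n\text{ and }\pi.$$
*Moreover, for every Loewner loss and all $n$ and $\pi$, the laws $(Q_0^n,Q_1^n)$ maximize the Bayes risk over admissible laws.*

*(B) There are $a,b\in\operatorname{int}C$ with $u(a)=u(b)=1$, and $\rho>1$, with the following property. For every $n$ and every $Q\in\mathcal P(a)\times\mathcal P(b)$, some prior gives*
$$\gamma_n>\rho^n\beta_n(Q).$$

We call the system *regular* in case (A).

For arbitrary $a,b\in C$, let $V_R(a,b)$ be the maximum of $R[\mu,\nu]$ over positive measures with moment vectors $a$ and $b$. The maximum is attained by weak compactness. The function $V_R$ is homogeneous, superadditive and nonnegative, so it is concave and increasing. It also satisfies $V_R(py,qy)\ge R(p,q)u(y)$ for $y\in C$.

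At interior points $a,b$, the function $V_R$ has a supergradient $(f,g)$, which is a pair of linear functionals. By homogeneity, every supergradient satisfies
$$f(a)+g(b)=V_R(a,b),\qquad pf(y)+qg(y)\ge R(p,q)u(y)\quad(y\in C,\ p,q\ge0).\tag{8}$$

Write $V_s$ for $V_{A_s}$. Call $(\mu,\nu)$ a *Chernoff pair* for $(a,b)$ if it has these moment vectors and attains $V_s(a,b)$ for every $s\in(0,1)$. Exchanging the two measures, or rescaling either one, gives another Chernoff pair.

**Claim 1.** *Suppose that every two interior points of $C$ have a Chernoff pair. Let $(\mu,\nu)$ be one for $a,b\in\operatorname{int}C$.*

1. *The measures $\mu,\nu$ are equivalent, and $\ell=d\nu/d\mu$ takes at most $N$ values.*
2. *If $t\in\mathbb R$ and $b+ta\in\operatorname{int}C$, then $\nu+t\mu\ge0$, and $(\mu,\nu+t\mu)$ is a Chernoff pair.*
3. *For every $t>0$, the pair $(\mu,\nu)$ maximizes $J[t\mu,\nu]$ among pairs with moment vectors $a,b$.*

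*Proof.* **Part 1.** Take a supergradient of $V_s$. Integrating the inequality in (8), with $y=\psi(x)$ and with $p,q$ the densities of $\mu,\nu$, shows that it is an equality almost everywhere. A linear function can touch $p^{1-s}q^s$ from above at a nonzero point only if $p,q>0$, and it is then the tangent. Hence $\mu$ and $\nu$ are equivalent, and
$$f(\psi)=(1-s)\ell^s,\qquad g(\psi)=s\ell^{s-1}\qquad\mu\text{-a.e.}\tag{9}$$
All the functions $\ell^s$ therefore lie in a subspace of $L^1(\mu)$ of dimension at most $N$. Any $N+1$ of them are linearly dependent. A nontrivial combination of $N+1$ distinct powers has at most $N$ positive zeros, so $\ell$ takes at most $N$ values.

**Part 2.** Let $I$ be the open interval of $t$ for which $b+ta$ is interior. For each $t\in I$, choose a Chernoff pair $(\mu_t,\nu_t)$ for $(a,b+ta)$, using $(\mu,\nu)$ at $t=0$. Let $\sigma_t$ be the image of $\mu_t$ under $d\nu_t/d\mu_t$. Then
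$$V_s(a,b+ta)=\int\ell^s\,d\sigma_t.\tag{10}$$

Supergradients of $V_{1/2}$ are locally bounded. By (9), the measures $\sigma_t$ are therefore supported in a fixed compact subset of $(0,\infty)$ when $t$ ranges over a compact subset of $I$. The integrals (10) are continuous in $t$ and determine $\sigma_t$. It follows that $\sigma_t$ is weakly continuous in $t$.

By (9), every supergradient of $V_s$ at $(a,b+ta)$ has the same value $g(a)=s\int\ell^{s-1}d\sigma_t$. The concave function (10) is thus differentiable in $t$ with this derivative, and
$$\int\ell^s\,d\sigma_t=\int\ell^s\,d\sigma_0+s\int_0^t\!\int\ell^{s-1}\,d\sigma_\tau\,d\tau.\tag{11}$$

Both sides of (11) are entire functions of $s$, so (11) also holds for $s=1,2,\ldots$. All the $\sigma_t$ have mass $u(a)$. Induction on $k$ now gives
$$\int\ell^k\,d\sigma_t=\int(\ell+t)^k\,d\sigma_0\qquad(k=0,1,2,\ldots).$$
Hence $\sigma_t$ is the translate of $\sigma_0$ by $t$. In particular $\ell+t>0$ almost everywhere, and $(\mu,\nu+t\mu)$ attains (10).

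**Part 3.** Fix $t,\epsilon>0$. Part 2, followed by a rescaling and an exchange, shows that $(\nu+t\mu,\epsilon\mu)$ is a Chernoff pair. A second application of Part 2 shows that $(\nu+t\mu,\ \nu+(t+\epsilon)\mu)$ is one too.

Let $(\mu',\nu')$ be any pair with moment vectors $a,b$ and densities $p,q$. Put $r=tp+q$. Since $p/r\le1/t$,
$$A_{1/2}[\nu'+t\mu',\ \nu'+(t+\epsilon)\mu']=u(b+ta)+\frac\epsilon2u(a)-\frac{\epsilon^2}8\int\frac{p^2}r+O(\epsilon^3).$$
For every $\epsilon$, the left side is maximized by $(\mu,\nu)$. Letting $\epsilon\to0$ shows that $(\mu,\nu)$ minimizes $\int p^2/r$. The claim follows from
$$J(tp,q)=tp-t^2p^2/r.\tag{12}$$
∎

*Proof of Theorem 2.* The alternatives are incompatible, since $\rho^n\ge2$ for large $n$.

**Case 1: some interior $a,b$ have no Chernoff pair.** Normalize them so that $u(a)=u(b)=1$. We have $V_s(a,b)>0$, because $b\ge\delta a$ for small $\delta>0$. The function
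$$Q\longmapsto\inf_{0<s<1}\frac{A_s[Q_0,Q_1]}{V_s(a,b)}\tag{13}$$
is upper semicontinuous, and it is less than one on the compact set $\mathcal P(a)\times\mathcal P(b)$. Its maximum there is less than $1/\rho$ for some $\rho>1$.

Given $Q$, choose $s$ and a pair $P$ with $A_s[P_0,P_1]>\rho A_s[Q_0,Q_1]$. The affinity is multiplicative over products. By the first identity in (2), for every $n$ there is a $t$ with
$$B[tP_0^n,P_1^n]>\rho^nB[tQ_0^n,Q_1^n].$$
Together with (1), this proves (B).

**Case 2: all interior $a,b$ have a Chernoff pair.** For interior points, Claim 1 gives a pair that maximizes $J[t\,\cdot,\cdot]$ for all $t$.

For arbitrary $a,b\in C$, fix $e\in\operatorname{int}C$ and take such pairs for $(a+e/k,\,b+e/k)$. Their values are at least the optimal values for $(a,b)$, by monotonicity. By upper semicontinuity, any weak limit point $Q$ as $k\to\infty$ satisfies
$$J[pP_0,qP_1]\le J[pQ_0,qQ_1]\qquad\text{for all }p,q\ge0,\ P_0\in\mathcal P(a),\ P_1\in\mathcal P(b).\tag{14}$$

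Define $J_k(p,q)=J[pQ_0^k,qQ_1^k]$, with $J_0=J$. By Fubini's theorem and (14),
$$J_k[pP_0,qP_1]\le J_{k+1}(p,q).\tag{15}$$
Let $\mathbf P_i$ be admissible, and let $\mathbf P_i^{(j)}$ be the law of the first $j$ observations. Applying (15) to the conditional laws of the $j$th observation gives
$$J_k[\pi_0\mathbf P_0^{(j)},\pi_1\mathbf P_1^{(j)}]\le J_{k+1}[\pi_0\mathbf P_0^{(j-1)},\pi_1\mathbf P_1^{(j-1)}].$$
After $n$ steps,
$$J[\pi_0\mathbf P_0,\pi_1\mathbf P_1]\le J[\pi_0Q_0^n,\pi_1Q_1^n].\tag{16}$$
This holds for all weights, so by (3) it extends to every Loewner loss.

Admissibility under $\mathcal P(a)$ means that $E[h(X_1,\ldots,X_{j-1})(\psi(X_j)-a)]=0$ for all $j$ and all continuous $h$. The admissible laws therefore form convex, weakly compact sets. Apply Sion's theorem [22] with continuous tests, which approximate measurable tests in $L^1$. We obtain
$$\bar\gamma_n\le\max B[\pi_0\mathbf P_0,\pi_1\mathbf P_1]\le2\max J[\pi_0\mathbf P_0,\pi_1\mathbf P_1]\le2\beta_n(Q),$$
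where the maxima are over admissible laws. This proves (A). ∎

**Remark 3.** Both alternatives carry over to the sets of radius $\eta>0$ in [5], with interior centers $a,b$. Their moment vectors are at most $(1+c\eta)a$ and $(1+c\eta)b$, where $c$ depends only on the system and the centers. In case (A), inequality (15) then loses a factor $1+c\eta$, which gives
$$\bar\gamma_n\le2(1+c\eta)^n\beta_n(Q).$$
In case (B), compactness keeps (13) below $1/\rho$ on the enlarged sets for all small $\eta$. So (B) persists with the same $\rho$.

### B. Classification under Biased Sampling

Call a linear functional $w$ a *weight* if it is strictly positive on $C\setminus\{0\}$. Suppose an observation $x$ is recorded with probability proportional to $w(\psi(x))$. As $P$ ranges over $\mathcal P(a)$, the recorded laws form exactly the moment set with vector $a/w(a)$ for the system
$$\psi^w=\psi/w(\psi).$$
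This system has the same cone $C$, with $w$ in place of $u$.

The cone $C$ is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on its interior.

**Theorem 3.** *The system $\psi^w$ is regular for every weight $w$ if and only if $C$ is symmetric.*

The hypothesis allows the least favorable pair to depend on $w$. The main step of the proof shows that its moment decomposition does not.

We use two published results.

- **Koecher–Vinberg theorem and spectral theorem** [23, Chs. II–III]. A symmetric cone is the cone of squares of a Euclidean Jordan algebra, with product $\circ$ and unit $e$. Every element has the form $\sum_j\ell_je_j$, where the $e_j\in C$ are orthogonal idempotents that sum to $e$. The linear map $U_zy=2z\circ(z\circ y)-z^2\circ y$ sends $C$ into $C$, and $U_zz^{-1}=z$ for invertible $z$.
- **Walsh's theorem** [24]. Let $C$ be a closed, pointed, convex cone with nonempty interior in a finite-dimensional space. Suppose a bijection $\iota$ of $\operatorname{int}C$ satisfies $b\le tb'\iff\iota(b')\le t\,\iota(b)$ for all interior $b,b'$ and all $t>0$. Then $C$ is symmetric.

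For $y\in C$, let $F(y)=\{v\in C:\delta v\le y\text{ for some }\delta>0\}$. This is the smallest face containing $y$, and $y$ lies in its relative interior. Call two faces *disjoint* if they meet only at zero.

If a measure has its moment vector in a face $F$, then so does each of its restrictions. The measure is therefore concentrated on $\psi^{-1}(F)$. It follows that a regular system restricts, on $\psi^{-1}(F)$, to a regular system with cone $F$. Regular systems satisfy the hypothesis of Claim 1, since each $A_s$ is a Loewner loss.

**Claim 2.** *Let the system be regular. Let $F,G$ be disjoint nonzero faces, and let $C'$ be the smallest face containing both. There is a linear functional that is nonnegative on $C'$, vanishes on $F$, and equals $u$ on $G$.*

*Proof.* By restriction, we may assume $C'=C$. Choose $y,z$ with $F(y)=F$ and $F(z)=G$. Then $a=y+z$ and $b=y+4z$ are interior. Let $(\mu,\nu)$ be a Chernoff pair for them.

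The vector $b+ta$ is interior for $t>-1$, and $a+tb$ is interior for $t>-1/4$. By Claim 1, the measures $(4\mu-\nu)/3$ and $(\nu-\mu)/3$ are nonnegative. Their moment vectors are $y$ and $z$, so they are mutually singular. Hence
$$V_{1/2}(a,b)=u(y)+2u(z).$$

Let $(f,g)$ be a supergradient of $V_{1/2}$ at $(a,b)$. By (8), the functional $k_r=f+r^2g-ru$ is nonnegative on $C$ for every $r\ge0$, and $k_1(y)+k_2(z)=0$. Thus $k_1$ vanishes on $F$ and $k_2$ vanishes on $G$.

For $v\in G$, the polynomial $r\mapsto k_r(v)$ is nonnegative for $r\ge0$ and vanishes at $r=2$. It therefore equals $u(v)(r-2)^2/4$. The functional $4k_1$ has the required properties. ∎

A *splitting* of $(a,b)$ is a representation
$$a=\sum_{j=1}^ry_j,\qquad b=\sum_{j=1}^r\ell_jy_j,\qquad y_j\in C\setminus\{0\},\quad0<\ell_1<\cdots<\ell_r.$$
It is *triangular* if $F(y_j)$ and $F(y_{j+1}+\cdots+y_r)$ are disjoint for every $j<r$. In a regular system, a Chernoff pair for interior $a,b$ gives a splitting by Claim 1, with $y_j=\int_{\{\ell=\ell_j\}}\psi\,d\mu$.

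**Claim 3.** *In a regular system, the splitting given by a Chernoff pair for interior $a,b$ is triangular. Also, $F(y_j)$ and $F(y_1+\cdots+y_{j-1})$ are disjoint for every $j>1$.*

*Proof.* Assume $r\ge2$. Put $y=y_2+\cdots+y_r$ and
$$z=b-\ell_1a=\sum_{j\ge2}(\ell_j-\ell_1)y_j,$$
so that $F(z)=F(y)$. Suppose $y'\in F(y)$ and $y'\le a$, and choose $\delta>0$ with $\delta y'\le z$. For $\epsilon>0$, the vector $z+\epsilon a$ is interior. Monotonicity and Claim 1 give
$$\delta^su(y')\le V_s(a,z+\epsilon a)=\sum_j(\ell_j-\ell_1+\epsilon)^su(y_j).$$
Let $\epsilon\to0$ and then $s\to0$. We obtain $u(y')\le u(y)$.

If $F(y_1)\cap F(y)$ contained a nonzero vector $v$, we could rescale it so that $v\le y_1$. Then $y'=y+v$ would violate the last inequality. So these two faces are disjoint.

The restriction of the pair to $\{\ell>\ell_1\}$ is a Chernoff pair for its own moment vectors. Otherwise, replacing it would improve the original pair, by superadditivity. These moment vectors lie in the relative interior of $F(y)$. Induction on $r$, applied to the restricted system, gives triangularity.

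The last assertion follows by exchanging $\mu$ and $\nu$. This reverses the order of the splitting and rescales each $y_j$, which does not change any of the faces. ∎

**Claim 4.** *If every $\psi^w$ is regular, then each $(a,b)$ has at most one triangular splitting.*

*Proof.* Given a triangular splitting, let $y=a-y_1$ and $F=F(y)=F(b-\ell_1a)$. If $b-ta\in C$ for some $t>\ell_1$, then $(t-\ell_1)y_1\le b-\ell_1a$. This gives $y_1\in F$, which is impossible. Hence
$$\ell_1=\max\{t:\ b-ta\in C\}.$$
So $\ell_1$ and $F$ are determined by $(a,b)$. If $F=\{0\}$, then $y_1=a$ and we are done.

Otherwise, suppose a second triangular splitting gives $a=y_1'+y'$ with $y'\in F$. Apply Claim 2 to the system $\psi^w$ and the faces $F(y_1)$ and $F$. The smallest face containing both is $F(a)$, which contains $y_1'$. The resulting functional $k$ satisfies
$$0\le k(y_1')=k(y_1+y-y')=w(y)-w(y').$$
Exchanging the two splittings gives $w(y)=w(y')$. The weights form an open set, so $y=y'$ and $y_1=y_1'$. Now repeat the argument for $(a-y_1,\,b-\ell_1y_1)$. ∎

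For the positive semidefinite cone, the vector $y$ in this proof is the shorted operator of Anderson and Trapp [25].

*Proof of Theorem 3.* **Necessity.** Suppose every $\psi^w$ is regular, and fix $e\in\operatorname{int}C$. By Claims 3 and 4, for each interior $b$ the pair $(e,b)$ has exactly one triangular splitting $(y_j,\ell_j)$. The Chernoff pairs of all the systems $\psi^w$ give this same splitting. Define
$$\iota(b)=\sum_j\ell_j^{-1}y_j\in\operatorname{int}C.$$
Clearly $\iota(tb)=\iota(b)/t$ for $t>0$.

By the last assertion of Claim 3, the family $(y_j,\ell_j^{-1})$, listed in reverse order, is a triangular splitting of $(e,\iota(b))$. Uniqueness gives $\iota(\iota(b))=b$.

Let $W_t(b)$ be the maximum of $J[t\mu,\nu]$ in the system $\psi^w$, over pairs with moment vectors $(e,b)$. By Part 3 of Claim 1, as $t\to0$,
$$W_t(b)=\sum_j\frac{t\ell_j}{t+\ell_j}\,w(y_j)=t\,w(e)-t^2w(\iota(b))+O(t^3).$$
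If $b\le b'$, then $W_t(b)\le W_t(b')$, and hence $w(\iota(b'))\le w(\iota(b))$. This holds for every weight, so $\iota(b')\le\iota(b)$.

Thus $\iota$ is an order-reversing involution that is homogeneous of degree $-1$. It satisfies the hypothesis of Walsh's theorem, so $C$ is symmetric.

**Sufficiency.** It is enough to show that every system with a symmetric cone is regular. Let $a,b$ be interior. After applying a linear automorphism of $C$, we may assume that $a$ is the Jordan unit $e$. Write $b=\sum_j\ell_je_j$, where all $\ell_j>0$. Choose measures $\mu_j$ with moment vectors $e_j$, and set
$$\mu=\sum_j\mu_j,\qquad\nu=\sum_j\ell_j\mu_j.$$

Fix $t>0$ and let $z=(b+te)^{-1}=\sum_j(\ell_j+t)^{-1}e_j$. By superadditivity and (12),
$$J[t\mu,\nu]\ge t\,u(e)-t^2u(z).\tag{17}$$

Let $(\mu',\nu')$ be any pair with moment vectors $e,b$ and densities $p,q$, and put $r=tp+q$. For $y\in C$,
$$0\le U_{pe-rz}\,y=p^2y-2pr\,z\circ y+r^2U_zy.$$
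Take $y=\psi(x)$, divide by $r$, and integrate. This yields
$$\int\frac{p^2}r\,\psi\ \ge\ 2z\circ e-U_z(b+te)=z.$$
Applying $u$ and using (12) gives $J[t\mu',\nu']\le t\,u(e)-t^2u(z)$.

By (17), the pair $(\mu,\nu)$ is optimal for every $t$. By (2), it is a Chernoff pair. Case 2 in the proof of Theorem 2 now shows that the system is regular. ∎

### C. More than Two Hypotheses

Consider $m$ sets that are either mean–covariance sets or moment sets of a regular system, with prior weights $\pi_1,\ldots,\pi_m$. For $i<j$, let $\beta_{ij}$ be the $n$-sample Bayes error, with weights $\pi_i,\pi_j$, of the pair given by Theorem 1 or 2 for these two sets.

**Theorem 4.** *For every $n$, the $m$-ary minmax errors satisfy*
$$\frac1m\sum_{i<j}\beta_{ij}\le\gamma_n\le\bar\gamma_n\le2\sum_{i<j}\beta_{ij}.$$

*Proof.* Run all the binary tests. Choose the hypothesis that wins all its comparisons, and choose arbitrarily if there is none. An error requires the true hypothesis to lose a comparison, so the union bound gives the upper bound.

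For the lower bound, partition the edges of the complete graph on $m$ vertices into at most $m$ matchings. Given one matching, assign to each matched pair of hypotheses its least favorable pair. The weighted errors of any test under these two hypotheses sum to at least $\beta_{ij}$. Some matching carries at least a fraction $1/m$ of the total. ∎

## V. Examples

### A. Regular Systems

The classification of Euclidean Jordan algebras [23, Ch. V] makes Theorem 3 explicit. The cones that occur are the direct sums of the following.

| Cone | Moments specified |
|---|---|
| Half-line | Probability of one cell of a partition |
| Lorentz cone | Mean of an observation in a ball or on a sphere |
| Positive semidefinite matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$ | Second-moment matrix of a unit vector |
| The 27-dimensional exceptional cone | Mean on the octonionic projective plane |

Sums of half-lines correspond to the $p$-point classes [4]. Section III is the real semidefinite case with the limiting weight $x_0^2$, written in the coordinates $x_i/x_0$.

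Biased sampling cannot be omitted from Theorem 3. On $\{0,1\}^2$, sets with given marginals have exactly least favorable pairs [26]. This system is regular, although the cone over a square is not symmetric.

### B. Irregular Systems

For $K\ge2$, the system $(1,x,\ldots,x^K)$ on $[0,1]$ falls under alternative (B). To see this, choose distinct $x_i\in(0,1/2)$, and let $F$ be the face exposed by
$$k(x)=x^{K\bmod2}\prod_{i=1}^{\lfloor K/2\rfloor}(x-x_i)^2.$$
Let $G$ be the face exposed by $x(1-x)$ if $K$ is even, and by $(1-x)(x-1/2)^2$ if $K$ is odd.

A polynomial of degree at most $K$ that is nonnegative on $[0,1]$ and vanishes on $F$ is a multiple of $k$. The polynomial $k$ takes two different positive values at the two atoms of $G$. Thus $F$ and $G$ are disjoint, no proper face contains both, and the conclusion of Claim 2 fails.

For $K=2$, this failure is caused by the boundary. Theorem 1 still applies whenever the atoms in (4) lie in the interval.

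### C. Sharpness of the Factor Two

On the line, take means $\mp r$, second moments one, and priors $1/2$. The pair (4) is supported on $\{-1,1\}$ and has $\beta_1=(1-r)/2$. The distributions with mass $1-r^2$ at zero and mass $r^2$ at $\mp1/r$ have the same moments, and their Bayes error is $(1-r^2)/2$. Hence
$$\gamma_1/\beta_1\ge1+r,$$
which tends to two as $r\to1$.

No other fixed pair has a better guarantee. By (2), a pair that is within a constant factor for all $n$ and $\pi$ must maximize every $A_s$. These affinities determine the law of its likelihood ratio, and therefore determine $\beta_1$.

## VI. Conclusion

We showed that moment sets can have a finite-sample theory of least favorable distributions even when the JSB condition fails. For means and covariances, one pair is exactly least favorable for every Loewner loss and within a factor of two for the error probability, at every sample size. For general moment functions, the only alternative is exponential failure at some moment values and priors. The systems that retain the guarantee under biased sampling are exactly those with symmetric cones.

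We have not determined the exact minmax error probability, and for a fixed positive radius the bound in Remark 3 deteriorates as $n$ grows.
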